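# Limits of independent sample-average learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study independent learners that rate each action by its average past payoff and, in all but a vanishing fraction of rounds, maximize this average plus a vanishing, slowly varying bonus. The class contains UCB1 and ε-greedy learning with vanishing ε. For two-player games with deterministic or independently noisy payoffs, we determine all possible limits of empirical play. They are exactly the dependency equilibria of Spohn in which no outcome leaves both players above, or both below, their average payoffs. Necessity holds for any number of players, while sufficiency uses specially designed learners.

We then consider standard learners in zero-sum games. In every win-or-lose game with winning probabilities in (0,1) and no pure saddle point, UCB1 self-play stays forever, with positive probability, near any prescribed payoff between the pure maximin and the pure minimax. Under independent nondegenerate noise, ε-greedy exploration at rate $O(t^{-1/2})$ almost surely rules out limits in which both players mix. For every slower polynomial rate, we exhibit $2\times2$ games and rate constants for which play converges to a non-Nash limit with positive probability.

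## 1 Introduction

An independent learner observes its own actions and payoffs and nothing else [3]. The simplest such learner averages the payoffs earned by each action, prefers the best average and occasionally explores. Melo and Lopes [8] proposed a finite-memory version of this rule and argued that it reaches pure Nash equilibria in weakly acyclic games. They also reported a surprise. In a zero-sum game with no pure equilibrium, their learners settled on a joint action that was not an equilibrium at all. This raises a general question: *which solution concept describes the limits of learners that average their own payoffs?*

Several positive results avoid the plain average. Leslie and Collins [6] normalize each update by the probability of the action played, and Lisý et al. [7] use no-regret learners. Nisan and Zerah [9] identify a class of learners that eliminate iteratively dominated actions.

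For plain averages and their relatives, the negative results that we know of concern particular games. Shafiei et al. [14] found a non-Nash cycle of UCB-based search in a variant of rock-paper-scissors. Hansen et al. [5], Banchio and Mantegazza [2] and Douglas et al. [4] showed how correlated play sustains collusion in pricing games and social dilemmas.

In this paper we answer the question for two-player games and learners that average over their whole history and maximize an index. We prove three things.

- With deterministic or independently noisy payoffs, the possible limits are exactly the *antagonistic dependency equilibria* (Theorem 3.3). This set contains non-Nash distributions, and in an open set of games it excludes the only Nash equilibrium.
- For unmodified UCB1 in a win-or-lose game with winning probabilities in (0,1), the average payoff converges almost surely to the value if and only if the game has a pure saddle point. Otherwise it can be trapped near any point between the two pure security levels (Theorem 4.1).
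- For ε-greedy learners in zero-sum games with independent nondegenerate noise, rates $O(t^{-1/2})$ exclude limits in which both players mix. The exponent cannot be lowered, even in $2\times2$ games (Theorems 4.2 and 4.3).

Two ingredients have precedents. Oesterheld [10] observed that averaging leads a learner to maximize payoff *conditional on its own action*, which is the criterion behind Spohn's equilibria [11, 16]. Our proofs also use the fact that playing the best-rated action cannot raise the second-best rating. Related monotonicity arguments appear in Weber [18] and in Sarin and Vahid [13].

## 2 Background

### 2.1 Strategic and repeated games

Let $\Gamma=(N,(\mathcal A_k),(r_k))$ be a finite strategic game with joint action set $\mathcal A$. We take the sets $\mathcal A_k$ to be disjoint, so that an action identifies its owner.

In round $t$ the players choose $a(t)\in\mathcal A$. They receive a reward vector $R(t)\in[0,1]^N$, drawn afresh from a distribution that depends only on $a(t)$ and has mean $r(a(t))$. The noise is *independent* if the components of this distribution are independent. Deterministic payoffs are a special case.

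"Time $t$" means the end of round $t$, when the actions for round $t+1$ are chosen. We write $p_t$ for the empirical distribution of $a(1),\dots,a(t)$ and call its marginals the *empirical strategies*. The average reward of player $k$ is $\bar R_k(t)$.

We normalize zero-sum games so that $r_1=u$ and $r_2=1-u$. The pure security levels are

$$v_-=\max_{a_1}\min_{a_2}u(a),\qquad v_+=\min_{a_2}\max_{a_1}u(a).$$

They coincide exactly when there is a pure saddle point. Given a number $v$, we write $v_1=v$ and $v_2=1-v$.

### 2.2 Dependency equilibria

For a distribution $p$ on $\mathcal A$, let $q_k=\mathbb E_p[r_k]$.

**Definition 2.1** (Spohn [16]). *The distribution $p$ is a* dependency equilibrium *if there are distributions $p^j\to p$, with all marginal probabilities positive, such that*

$$\limsup_j\ \mathbb E_{p^j}[r_k\mid a_k=b]\le q_k\qquad\text{for all }k\text{ and }b\in\mathcal A_k.$$

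It follows that $\mathbb E_p[r_k\mid a_k=b]=q_k$ whenever $b$ has positive probability. Every Nash equilibrium is a dependency equilibrium, as one sees by taking product distributions $p^j$. A diagonal argument shows that the set of dependency equilibria is closed.

We introduce the following refinement.

**Definition 2.2.** *The distribution $p$ is* antagonistic *if its support contains no joint action $a$ with $r_k(a)>q_k$ for all $k$, and none with $r_k(a)<q_k$ for all $k$.*

### 2.3 Fictitious play and adaptive play

In fictitious play, each player best-responds to the empirical strategy of its opponent. Robinson [12] proved that the empirical strategies approach the set of Nash equilibria in zero-sum games. In adaptive play [19], the response is to $K$ plays sampled from the last $m$.

Melo and Lopes [8] replace the observed actions of the opponents by the learner's own average payoff in the sample. They combine this with exploration that is *greedy in the limit with infinite exploration*, or GLIE [15].

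We use their estimate with $K=m=t$, which is also independent Q-learning [3] with step size $1/n$ at the $n$-th play of an action. We make no claim about fixed finite memory.

## 3 Independent learning from sample averages

### 3.1 The learning process

Let $n_b(t)$ be the number of plays of action $b$ by time $t$. Let $Q_b(t)$ be the average reward that its owner received in those plays, or zero if there were none. The *index* of $b$ is

$$I_b(t)=Q_b(t)+\beta_b(t),$$

where the bonus $\beta_b(t)\ge0$ is determined by the owner's history. An action is *frequent* if $\liminf n_b(t)/t>0$.

**Definition 3.1** (Index learner). *A player is an* index learner *if, with probability 1:*

1. *it plays every action infinitely often;*
2. *the rounds in which it fails to choose an action of maximal index have density zero;*
3. *for every frequent action $b$, both $\beta_b(t)$ and $\sum_{s=t}^{2t}|\beta_b(s+1)-\beta_b(s)|$ tend to zero.*

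Taking $\beta=0$ covers ε-greedy learning with any GLIE schedule. Taking $\beta_b(t)=\sqrt{\kappa\log t/n_b(t)}$ gives UCB1 [1]. Boltzmann exploration and Thompson sampling may keep randomizing between nearly tied actions, and are not covered in general.

**Lemma 3.2.** *Almost surely, if the empirical strategy of an index learner $k$ converges, then $I_b(t)-\bar R_k(t)\to0$ for each of its frequent actions $b$.*

PROOF Fix $\delta>0$. For large $t$, each frequent action has maximal index at some time in $[t,(1+\delta)t]$. Over this interval the frequent averages move by $O(\delta)$, and their bonuses are $o(1)$. At time $t$ they therefore differ by $O(\delta)+o(1)$. Finally, $\bar R_k(t)$ is a weighted mean of them up to $o(1)$. □

### 3.2 Limits of the learning process

**Theorem 3.3.** *Let $\Gamma$ be a finite game with independent noise.*

*(a) If all players are index learners then, almost surely, $p_t$ either fails to converge or converges to an antagonistic dependency equilibrium.*

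*(b) Let $N=2$, let $p$ be an antagonistic dependency equilibrium and let $\delta>0$. There are two index learners for which $p_t\to p$ with probability at least $1-\delta$. With deterministic payoffs the probability can be made 1.*

PROOF OF (a) Suppose that $p_t\to p$. By the strong law of large numbers, $\bar R_k(t)\to q_k$ and $Q_b(t)-\mathbb E_{p_t}[r_k\mid a_k=b]\to0$ for every action $b$. By Lemma 3.2, all frequent indices of player $k$ tend to $q_k$.

Call a round *regular* if every player chooses a frequent action of maximal index. Regular rounds have density one. At the start of such a round, $Q_b\le I_b\le q_k+o(1)$ for all $b\in\mathcal A_k$. The empirical distributions at these times show that $p$ is a dependency equilibrium.

*Step 1: overshoots are negligible.* Let $\mathcal M$ be the set of players with at least two frequent actions. If it is empty, then $p$ is a point mass and is antagonistic, so assume otherwise.

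Consider rounds $T+1,\dots,2T$. In each round, update the averages first and the bonuses afterwards. Call the update of the averages in a regular round a *regular step*. By Definition 3.1, all other updates together move the frequent indices by a total of $o(1)$.

For $k\in\mathcal M$, let $S_k$ be the sum of its frequent indices other than the largest. In a regular step, let $O_k\ge0$ be the amount by which the played index ends below the largest other frequent index. The step decreases $S_k$ by exactly $O_k$. Since $S_k$ converges,

$$\sum_{\text{regular steps}}O_k=o(1).\tag{1}$$

Fix $a$ in the support of $p$. For $k\in\mathcal M$, define the lead

$$D_k=I_{a_k}-\max\{I_b:\ b\in\mathcal A_k\text{ frequent},\ b\ne a_k\}.$$

All leads tend to zero. A regular step in which $a$ is not played starts with some $D_k\le0$. There are $(p(a)+o(1))T$ regular steps in which $a$ is played. Each starts with all $D_k\ge0$ and adds $\xi_k/T$ to $D_k$, where

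$$\xi_k=T\,\frac{R_k-Q_{a_k}}{n_{a_k}+1}.$$

Suppose that $a$ violates antagonism. Then there is a rational $\zeta>0$ such that, for large $T$, these steps satisfy $n_{a_k}\ge\zeta T$ and $|r_k(a)-Q_{a_k}|\ge\zeta$. Hence $|\xi_k|\le1/\zeta$, and the conditional means of the $\xi_k$ are either all at most $-\zeta/2$ or all at least $\zeta/2$.

Below we replace sums of bounded variables over such steps by the sums of their conditional means. By Azuma's inequality and the Borel–Cantelli lemma, the error is almost surely at most $T^{2/3}$ for all large $T$. This holds simultaneously for the countably many choices of $a$, $\zeta$ and the frequent sets, so the randomness of these choices is harmless.

*Step 2: $a$ is not bad for everyone.* Suppose that the means are negative, and put $Y=(\min_{k\in\mathcal M}D_k)^+$.

A regular step in which $a$ is not played starts with $Y=0$ and ends with $Y\le\sum_kO_k$. In a regular step in which $a$ is played, let $j$ be a player with the smallest initial lead. The step ends with

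$$Y\le(D_j+\xi_j/T)^+=D_j+\xi_j/T+O_j.$$

Summing and using (1) gives $Y(2T)-Y(T)\le-\zeta p(a)/2+o(1)$. This contradicts $Y\to0$.

*Step 3: $a$ is not good for everyone.* Suppose that the means are positive. Let $\lambda=\zeta^3/2$. Hoeffding's lemma gives $\mathbb E e^{-\lambda\xi_k}\le\rho:=e^{-\zeta^4/8}<1$. Define

$$w_k=\min\{1,e^{-\lambda TD_k}\},\qquad G(w)=1-\prod_{k\in\mathcal M}(1-w_k),\qquad\Phi=-\log G(w).$$

The function $\Phi$ is nonnegative and vanishes when some $D_k\le0$. Since $G\ge w_k$, it is $\lambda$-Lipschitz in each $TD_k$. Thus $\Phi(2T)=o(T)$, and the updates other than regular steps change $\Phi$ by $o(T)$ in total. Regular steps in which $a$ is not played start at $\Phi=0$ and cannot decrease it.

In a regular step in which $a$ is played, the new values $w'_k$ are conditionally independent and $\mathbb Ew'_k\le\rho w_k$. Therefore

$$\mathbb EG(w')\le G(\rho w)\le\big(1-(1-\rho)^N\big)G(w).$$

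For the last inequality, view $G(w)$ as the probability that at least one of several independent events occurs, and cancel each occurrence independently with probability $1-\rho$.

By Jensen's inequality, each such step increases $\Phi$ by at least a constant $c>0$ in expectation. Hence $\Phi(2T)\ge c\,p(a)T-o(T)$, a contradiction. □

PROOF OF (b) We construct a deterministic script of joint actions, and then bonuses that make the players follow it. Put $g_k=r_k-q_k$, and call an action *used* if it has positive probability under $p$. For a used action $b\in\mathcal A_k$, the equilibrium condition reads

$$\phi_b:=\sum_{a:\,a_k=b}p(a)g_k(a)^+=\sum_{a:\,a_k=b}p(a)g_k(a)^-.$$

*Step 1: a schedule in continuous time.* Give each used action an account. Playing $a$ changes the account of $a_k$ at rate $g_k(a)$. By antagonism, each $a$ in the support of $p$ draws on at most one account and feeds at most one.

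A *segment* is a joint action together with a duration. A *chain* is a list of segments in which each segment after the first draws exactly what its predecessor fed, from the same account.

Fix an integer $J$. We build chains in $J$ stages, giving each $a$ total duration $p(a)/J$ in each stage. In the first stage, each $a$ in the support starts its own chain.

After any stage, the chains that end by feeding $b$ hold a total of $\phi_b/J$. Split each of them into scaled copies in the proportions $p(a)g_k(a)^-/\phi_b$, where $a$ ranges over the joint actions that draw on $b$. Extend each copy by a segment of $a$ that exhausts its balance. This gives $a$ total duration $p(a)/J$, as required. Joint actions that draw on no account start new chains.

After $J$ stages, run the chains one after another. Before each chain, deposit what its first segment needs. After it, withdraw what remains. The resulting finite schedule has three properties:

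- each $a$ has total duration $p(a)$;
- at every moment, the two actions being played have nonnegative balances and all others have balance zero;
- the deposits and withdrawals total $2\sum_b\phi_b/J$, and they cancel at each account.

*Step 2: the script.* Approximate the distributions $p^j$ of Definition 2.1 by rational ones. This gives finite lists of joint actions, called *tests*. Each test contains every action, and the mean payoff of each $b\in\mathcal A_k$ in the $j$-th test is at most $q_k+o(1)$.

Block $i$ of the script is the schedule with parameter $J_i$, with durations multiplied by $i^4$ and rounded down, followed by test $j_i$. Let $J_i$ and $j_i$ tend to infinity so slowly that, for large $i$, the number of segments and the length of the test are at most $\sqrt i$. Block $i$ occurs at times $t\sim i^5/5$, and $p_t\to p$ along the script.

Along the script, almost surely, the accumulated reward noise of each action $b$ is at most $n_b(t)^{0.55}$ in absolute value for all large $t$. Choose a large $t_0$ such that this holds for all $t\ge t_0$ with probability at least $1-\delta$, and work on that event. With deterministic payoffs the event is certain.

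There is a deterministic nonincreasing sequence $h(t)\to0$, with $h(t)\ge t^{-1/10}$, such that every unused $b\in\mathcal A_k$ has $Q_b(t)\le q_k+h(t)$ outside the tests.

*Step 3: the bonuses.* Unused actions get no bonus. For a used action $b$, let $o_b(t)$ be $i^4$ times the net deposit made so far in the current block $i$. Using the scripted counts, set

$$\beta_b(t)=h(t)+\frac{o_b(t)+i^3\,\mathbb I\{b\text{ is scripted for round }t+1\}}{n_b(t)}$$

for $t\ge t_0$, and zero before. The fraction is $O(t^{-1/5})$, so the bonus is nonnegative for large $t_0$ and tends to zero.

Its variation over $[t,2t]$ also vanishes. Deposits and withdrawals contribute $O(1/J_i)$, the indicator term contributes $O(i\cdot i^{1/2}\cdot i^3/i^5)$, the denominator contributes $O(t^{-1/5})$, and $h$ contributes at most $h(t)$.

Outside the tests, $n_b(Q_b-q_k)+o_b$ equals the scaled balance of $b$ up to $O(i^{2.75})$. Here rounding and earlier tests account for $O(i^{3/2})$, and noise for the rest. All used actions have counts of order $t$. The term $i^3$ therefore makes the scripted action the unique maximizer of the index.

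Let each player follow the script until $t_0$ and during tests, and maximize its index otherwise. These are index learners. On the event above they follow the script forever. □

**Corollary 3.4.** *In a zero-sum game with independent noise, the payoffs $\mathbb E_p[u]$ of the possible limits $p$ form exactly the interval $[v_-,v_+]$.*

PROOF Antagonism is automatic. Definition 2.1 gives $q_k\ge\min r_k(b,\cdot)$ for every $b$, so $q_1\in[v_-,v_+]$. If $v_-=v_+$, a saddle point attains this payoff. Otherwise, by closedness, it suffices to attain each $v\in(v_-,v_+)$ that is not an entry of $u$.

Let each $b\in\mathcal A_k$ point to an opposing action against which it earns less than $v_k$. Each edge of this directed graph is a joint action. Give an edge $a$ on a cycle the weight $1/|u(a)-v|$. Give an edge whose tail is at distance $d\ge1$ from the cycles the weight $\epsilon^d$.

As $\epsilon\to0$, the conditional payoff of an action on a cycle tends to $v_k$. That of any other action tends to its payoff on its outgoing edge, which is smaller. The normalized weights thus converge to a dependency equilibrium with payoff $v$. □

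## 4 Standard learners in zero-sum games

The learners in Theorem 3.3(b) are tailored to their limit. We now show that standard algorithms, started from an empty history, exhibit a similar indeterminacy.

### 4.1 Optimistic exploration

In a *win-or-lose game*, $R_1$ is Bernoulli with mean $u(a)\in(0,1)$, and $R_2=1-R_1$. UCB1 first tries each action and then maximizes

$$I_b(t)=Q_b(t)+B(t)/\sqrt{n_b(t)},\qquad B(t)=\sqrt{\kappa\log t}.$$

The constant $\kappa>0$ and the tie-breaking rule are arbitrary.

**Theorem 4.1.** *Let two UCB1 learners play a win-or-lose game.*

*(a) Almost surely, all limit points of $\bar R_1(t)$ lie in $[v_-,v_+]$.*

*(b) Suppose that $v_-<v_+$, and let $v\in[v_-,v_+]$ and $\delta>0$. With positive probability, $|\bar R_1(t)-v|\le\delta$ for all large $t$, while neither $\bar R_1(t)$ nor either empirical strategy converges.*

PROOF Let $d$ be the larger number of actions, and let $M_k(t)$ be the largest index of player $k$. Note that $M_k\ge\bar R_k$. For $\theta\in[0,1]$, define the *credit*

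$$C_b(\theta,t)=n_b(t)(I_b(t)-\theta)=\sum_{s\le t:\,a_k(s)=b}(R_k(s)-\theta)+B(t)\sqrt{n_b(t)}.$$

We use three facts.

- **(F1)** If $M_k\ge\theta$ at the last time before $t$ at which $b$ was chosen, then $C_b(\theta,t)\ge-1$. Indeed, one play costs at most 1, and waiting does not decrease the credit.
- **(F2)** Between times $s$ and $t$, the smaller of two given indices of a player rises by at most $(B(t)-B(s))/\sqrt n$, where $n$ is the smaller of their counts at time $s$. Indeed, in each round this minimum is attained by an action that is not played. Similarly, the second-largest index obeys this bound with $n$ the smallest count of any action.
- **(F3)** All counts tend to infinity, uniformly over histories. Indeed, the action most played by time $t$ was last chosen at a time $s\ge t/d-1$, with index at most 2 if $t$ is large. Every count of that player was then at least $B(s)^2/4$.

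For (a), the strong law and (F3) show that a maximin action eventually has index above any fixed $\theta\in[0,v_-)$. By (F1), all credits of player 1 at level $\theta$ are eventually at least $-1$. Summing them gives $\liminf\bar R_1\ge\theta$. The same argument applies to player 2.

For (b), we may assume that $v\in(v_-,v_+)$ and that $|u(a)-v|\ge4\gamma>0$ for all $a$. Put $\eta=\min\{\gamma/54,\delta/5\}$. Let $T_0$ be a large multiple of 8 and put $T_j=2^jT_0$. Below, $o(1)$ refers to $T_0\to\infty$. We may assume that $B(16s)-B(s)\le1$ for $s\ge T_0/8$.

*Step 1: an initial history.* Every finite sequence of wins and losses has positive probability. Choose one in which the number of wins of player 1 by time $t$ is $\lceil(v-3\eta)t\rceil$ for $t\le T_0/4$ and $\lfloor(v+3\eta)t\rfloor$ for $T_0/2\le t\le T_0$, and lies between these values at intermediate times. This is possible because $9\eta<1-v$.

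Condition on a history with these outcomes. Let $n_0$ be the smallest count at time $T_0/8$. By (F3), $n_0\to\infty$.

From time $1/(6\eta)$ until $T_0$ we have $M_k\ge\bar R_k\ge v_k-3\eta$. By (F1), all credits at level $v_k-3\eta$ are at least $-1$ on $[T_0/8,T_0]$.

For player 1, these credits sum to $O(\sqrt{T_0\log T_0})$ on $[T_0/8,T_0/4]$. The action most played in that interval therefore has index $v_1-3\eta+o(1)$ when it is last chosen there. The same holds for player 2 on $[T_0/2,T_0]$. Thus each player has a time $\sigma_{-1}\in[T_0/8,T_0]$ with

$$M_k(\sigma_{-1})\le v_k-2\eta.\tag{2}$$

*Step 2: a good event.* For each joint action $a$, list the outcomes of its successive plays after $T_0$. By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. For all $a$, $i\ge0$ and $L\ge1$, the sum of outcomes $i+1,\dots,i+L$ is within $\gamma L+\sqrt{n_0+i}$ of its mean.

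We work on this event, and the rest of the proof is deterministic. In particular, if $b$ is a component of $a$, the first $L$ plays of $a$ after any time $s\ge T_0$ satisfy

$$|\text{total noise}|\le\gamma L+\sqrt{n_b(s)}.\tag{3}$$

Window $j$ consists of rounds $T_j+1,\dots,T_{j+1}$. Call $b$ *busy at $j$* if $n_b(T_{j+2})\ge\eta T_j/d$. Let $e_j$ be the largest value of $n_b(T_j)^{-1/2}$ among the actions busy at $j$.

If $b$ is busy at $j_1<j_2<\cdots$, then $n_b(T_{j_l})\ge\eta T_{j_{l-2}}/d$ for $l\ge3$. Consequently,

$$\sum_{j\ge0}e_j\le2d\Big(2n_0^{-1/2}+\sum_{j\ge0}(\eta T_j/d)^{-1/2}\Big)=o(1).\tag{4}$$

Define $\mu_k(t)=\min\{v_k-3\eta,\ M_k(T_0),\dots,M_k(t)\}$. We prove by induction that, for all $t\ge T_0$ and both players:

- **(U)** the second-largest index is at most $v_k-\eta$;
- **(L)** $\mu_k(t)\ge v_k-4\eta$.

Both hold at $T_0$, by Step 1 and (F2). Assume that they hold before time $t$.

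*Step 3: each player keeps using two actions.* Put $W_b=n_b(Q_b-v_k)$. For $T_0\le s\le t$, (F1) and (L) give

$$W_b(s)\ge-4\eta n_b(s)-B(s)\sqrt s-1.$$

The $W_b$ of both players sum to zero. Hence

$$\sum_b|W_b(s)|\le18\eta s,\qquad|\bar R_1(s)-v|\le5\eta.\tag{5}$$

Consider a window $j$ completed by time $t$. Let $f$ be the number of its rounds in which player 1 does not play its most common action of that window. Apply (3) to this action paired with each action of player 2, and sum the absolute changes in the $W_b$ of player 2. By (5),

$$3\gamma(T_j-f)-d\sqrt{T_j}-f\le54\eta T_j\le\gamma T_j.$$

Thus $f\ge\gamma T_j/2$. By symmetry, each player has two actions that are played at least $\eta T_j/d$ times each in the window.

*Step 4: proof of (U).* Of these two actions, take the one with the smaller index at $T_j$. Let $\sigma_j\in[T_j,T_{j+1})$ be the first time at which it is chosen. Its index is then $M_k(\sigma_j)$.

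For $j\ge1$, both actions are busy at $j-1$. Apply (F2) from $\sigma_{j-1}$ to $T_j$, and add the growth of the waiting action's bonus until $\sigma_j$. This gives

$$M_k(\sigma_j)\le M_k(\sigma_{j-1})+e_{j-1}.$$

For $j=0$ the increment is at most $n_0^{-1/2}$. By (2) and (4), uniformly in $j$,

$$M_k(\sigma_j)\le v_k-2\eta+o(1).\tag{6}$$

From the last of these times until $t$, the second-largest index rises by at most $n_0^{-1/2}$. This proves (U) at time $t$.

*Step 5: proof of (L).* We treat player 2. Suppose that $\mu_2$ decreases at a time $s\le t$, and put $\theta=\mu_2(s-1)$. All credits $C_b(\theta,s)$ of player 2 lie in $[-1,0)$. Moreover $\bar R_2(s)<v_2-3\eta$, so the $W_b(s)$ of player 1 sum to more than $3\eta s$.

By (U), only the action $b^*$ of player 1 with the largest index can have positive $W_{b^*}$. Hence $W_{b^*}(s)>3\eta s$. Its average stays above $v_1$ during the next $\lceil\eta s\rceil$ rounds, which we call a *stretch*. By (U), player 1 plays $b^*$ throughout the stretch, at least until time $t$.

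Call an action $b$ of player 2 *good* if $r_2(b^*,b)>v_2$. There is one, because $v>v_-$. By (3), the credit of a good action at level $\theta$ stays at least $-1-\sqrt{n_b(s)}$. At time $s$ and during the stretch, therefore,

$$M_2\ge\theta-2n_b(s)^{-1/2}\qquad\text{for every good }b.\tag{7}$$

If the stretch is completed by time $t$, some action $b$ of player 2 is played at least $\eta s/d$ times in it. This action must be good. Otherwise (3) and $\theta\ge v_2-4\eta$ would bring its credit at level $\theta$ down to at most $-2\gamma\eta s/d+o(s)$. But (7) and (F1) keep that credit at least $-1-4sn_0^{-1/2}=-o(s)$.

If $T_j\le s<T_{j+1}$, this action is busy at $j$. By (7), the stretch lowers $\mu_2$ by at most $2e_j$, including the decrease at time $s$.

Start a new stretch at the first decrease after the previous stretch ends. At most $1+1/\eta$ stretches start in each window, and at most one is unfinished at time $t$. The total decrease is at most

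$$2(1+1/\eta)\sum_je_j+2n_0^{-1/2}=o(1).$$

This proves (L) and completes the induction.

*Step 6: conclusion.* By (5), $|\bar R_1(t)-v|\le\delta$ for all $t\ge T_0$. By (6), every window has a time with $\bar R_1\le v-\eta$ and a time with $\bar R_1\ge v+\eta$. So $\bar R_1$ does not converge.

As in Step 5, a time $s$ with $\bar R_1(s)\ge v+\eta$ is followed by $\lfloor\eta s\rfloor$ plays of a single action of player 1. A limit of its empirical strategy would therefore be pure, contradicting Step 3. The same holds for player 2. □

### 4.2 Random exploration

We now take all bonuses to be zero. A move is *exploratory* if it does not maximize the average.

**Theorem 4.2.** *Consider a zero-sum game in which $R_1+R_2$ has positive variance at every joint action, as it does under independent nondegenerate noise. Suppose that two index learners with zero bonuses almost surely make $O(\sqrt t)$ exploratory moves by time $t$. Then, almost surely, their empirical strategies do not converge to a pair in which both players mix.*

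This covers every GLIE schedule with $\varepsilon_t=O(t^{-1/2})$.

PROOF Suppose that such convergence occurs. Let $\ell_k(t)$ be the smallest frequent average of player $k$. Since the player has two frequent actions, a greedy move cannot raise $\ell_k$. An exploratory move at time $s$ raises it by $O(1/s)$.

The total rise after time $t$ is thus $O(t^{-1/2})$. Hence $\ell_k$ has a limit $q_k$, and $\ell_k(t)\ge q_k-O(t^{-1/2})$. Lemma 3.2 gives $\bar R_k\to q_k$, so $q_1+q_2=1$.

Whenever an action $b$ is chosen greedily at time $s$, we have $Q_b\ge\ell_k$, and so $n_b(Q_b-q_k)\ge-O(\sqrt s)$. From its last greedy play until time $t$, or from the start if there was none, it is played $O(\sqrt t)$ times. Thus $n_b(t)(Q_b(t)-q_k)\ge-O(\sqrt t)$ for every action. Summing gives

$$\sum_{s\le t}\big(R_1(s)+R_2(s)-1\big)\ge-O(\sqrt t).$$

The left side is a martingale with bounded increments and conditional variances bounded away from zero. By the law of the iterated logarithm [17], its ratio to $\sqrt{t\log\log t}$ almost surely has a negative lower limit. This is a contradiction. □

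With more exploration, mixed limits do occur. Consider a $2\times2$ zero-sum game without a pure saddle point, labelled so that its diagonal entries exceed the other two. For $v\in(v_-,v_+)$, define

$$p^v(a)\propto\frac1{w_a},\qquad w_a=|u(a)-v|.$$

The four sums $\sum_{a:a_k=b}p(a)(r_k(a)-v_k)$ are differences between the numbers $p(a)w_a$. Therefore:

$$\text{if these four sums are }O(\eta),\text{ then }p=p^v+O(\eta).\tag{8}$$

In particular, $p^v$ is the dependency equilibrium with payoff $v$. Let $x_k^v$ be its marginals, let $\bar a_k$ be the action of player $k$ other than $a_k$, and define

$$F_k(v)=\sum_ap^v(a)\,\frac{r_k(\bar a_k,a_{-k})-v_k}{x_k^v(\bar a_k)}.$$

Grouping terms by $a_k$ shows that $F_1(v)$ is a positive multiple of $w_{11}w_{22}-w_{12}w_{21}$, and that $F_2(v)$ is a negative multiple. This expression decreases in $v$ and vanishes at the value of the game. So $F_k(v)>0$ exactly when $p^v$ pays player $k$ less than its equilibrium payoff.

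**Theorem 4.3.** *In such a game, let each player $k$ independently play its non-greedy action with probability $\min\{1/2,c_kt^{-\alpha}\}$, where $c_k>0$ and $0<\alpha<1/2$. If $c_1F_1(v)+c_2F_2(v)>0$ then, for every $\delta>0$, with positive probability $p_t$ converges to some $p^{v'}$ with $|v'-v|<\delta$.*

Every $v\in(v_-,v_+)$ other than the value satisfies the hypothesis for a suitable ratio $c_1/c_2$.

PROOF Choose $\gamma\in(\alpha,1/2)$ and $\lambda$ with $\max\{2\alpha,1-\gamma\}<\lambda<1-\gamma+\alpha$. Let $\ell_k$ be the smaller average of player $k$, and $\Delta_k$ the gap between its two averages. Put $X=1-\ell_1-\ell_2$ and $Y(t)=t^\gamma X(t)$. Summing rewards gives

$$\sum_k\sum_{b\in\mathcal A_k}n_b(Q_b-\ell_k)=tX(t)+\sum_{s\le t}(R_1(s)+R_2(s)-1).\tag{9}$$

*Step 1: localization.* Let $T$ be large; $o(1)$ refers to $T\to\infty$. With positive probability, $p_T=p^v+O(1/T)$ and the accumulated noise of each action is $O(\sqrt T)$. Condition on this. Then $Y(T)<1$ and $\ell_k(T)=v_k+o(1)$.

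Let $2\rho$ be the smallest marginal probability of $p^v$. Stop the process when $Y>3$ or some count falls below $\rho t$. Before stopping, a round in $(s,2s]$ changes an average by at most $1/(\rho s)$.

For each $s\ge T$, we use finitely many bounded sequences on $(s,2s]$: rewards, indicators of exploration, and increments of averages multiplied by $s$. By Azuma's inequality and a union bound, with probability at least $1/2$ all their sums over any $L$ consecutive rounds are within $O(\sqrt{L\log s})$ of the sums of their conditional means. We work on this event.

Only exploration raises $\ell_k$, so its total rise is $O(T^{-\alpha})$. Since $X\le o(1)$ up to stopping, this gives $\ell_k=v_k+o(1)$. Now (9) gives $\Delta_k=O(t^{-\gamma})$, and (8) gives $p_t=p^v+o(1)$. Thus the counts never cause the process to stop. It remains to control $Y$.

*Step 2: near ties are rare.* Suppose that $1\le Y(s)\le2$, and consider the next $W=\lceil s^\lambda\rceil$ rounds. Call a round *delicate* if it starts with some $\Delta_k\le1/(\rho s)$.

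As long as $X\ge s^{-\gamma}/2$, (9) shows that some player has $\Delta_k\ge s^{-\gamma}/5$. That player keeps at least half this gap for the next $\lfloor\rho s^{1-\gamma}/10\rfloor$ rounds, so its greedy action stays fixed.

Against that action, the opponent has one action whose mean payoff is above its average by a constant, and one whose mean payoff is below its average by a constant. The signed difference of the opponent's averages thus has drift at least $c/s$ per round, for some $c>0$, whichever action it plays. By the concentration bound, the delicate rounds of this period lie within $O(\log s)$ of each other.

As long as $X\ge s^{-\gamma}/2$, the number of delicate rounds is therefore $O(Ws^{\gamma-1}\log s)=o(Ws^{-\alpha})$.

*Step 3: drift.* In any other round, $\ell_k$ changes only when player $k$ explores. If the greedy joint action is $a$, the conditional mean of the change is

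$$c_ks^{-1-\alpha}\left(\frac{r_k(\bar a_k,a_{-k})-v_k}{x_k^v(\bar a_k)}+o(1)\right).$$

The accumulated fluctuation is $o(Ws^{-1-\alpha})$, because $\lambda>2\alpha$. Each $\ell_k$ therefore moves by $O(Ws^{-1-\alpha})=o(s^{-\gamma})$. In particular, $X\ge s^{-\gamma}/2$ and $Y<3$ throughout the $W$ rounds.

At both ends of this period, $n_b(Q_b-\ell_k(s))=O(s^{1-\gamma})=o(W)$ for every action. Subtracting and using (8), the frequencies of joint actions within the period are $p^v+o(1)$. The same holds for the greedy joint actions. Hence

$$X(s+W)-X(s)=-\big(c_1F_1(v)+c_2F_2(v)+o(1)\big)Ws^{-1-\alpha}.$$

Since $\gamma>\alpha$, this decrease outweighs the growth of $t^\gamma$, and $Y(s+W)<Y(s)$.

*Step 4: conclusion.* One round changes $Y$ by $o(1)$. Whenever $Y$ reaches 1 from below, we can apply Step 3 to successive periods until one ends with $Y<1$. So the process never stops.

Therefore $\Delta_k\to0$. Each $\ell_k$ converges, because its total rise is finite. The limits are $v'$ and $1-v'$ for some $v'=v+o(1)$, and (8) gives $p_t\to p^{v'}$. □

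## 5 Examples

We give payoffs before normalization and take them to be deterministic.

**Prisoner's dilemma.** Mutual silence is a dependency equilibrium: approximate it by putting a small mass on mutual confession. By Theorem 3.3(b), suitable index learners converge to it in frequency. Weak acyclicity therefore does not force Nash limits for this class.

**Fully cooperative games.** With a common payoff, antagonism means that all joint actions in the support pay the same. If the payoffs are distinct, every limit is pure.

**An equilibrium that no index learners reach.** Consider the following game.

| | 1 | 2 |
|---|---|---|
| **1** | 3, 2 | 0, 3 |
| **2** | 2, 1 | 1, 0 |

It has the same best responses as matching pennies, so fictitious play converges to its unique equilibrium, in which both players mix uniformly.

Suppose that the empirical strategies of index learners did the same. Every limit point of $p_t$ would have diagonal entries $1/4+\theta$ and off-diagonal entries $1/4-\theta$. The conditional payoffs of player 1 would be $3/2+6\theta$ and $3/2-2\theta$, so Lemma 3.2 gives $\theta=0$.

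But the uniform distribution is not antagonistic, since $(1,1)$ pays both players more than $3/2$. Convergence to the equilibrium thus has probability zero for *every* pair of index learners. The argument survives small perturbations of the payoffs.

**Cyclic game.** The zero-sum game of Melo and Lopes [8] has diagonal entries 5 and 20 and off-diagonal entries 0. Its value is 4 and its pure security levels are 0 and 5. The curve $p^v$ passes through the Nash equilibrium at $v=4$ and tends to the pure joint action $(1,1)$ as $v\to5$. This is the outcome they observed.

By symmetry, $F_2=-F_1$ in this game. Whenever $c_2>c_1$, Theorem 4.3 gives limits arbitrarily close to $(1,1)$ under an ordinary GLIE schedule. Their simulation used finite memory and Boltzmann exploration, so it is not itself covered by our theorems.

## 6 Conclusions

For two index learners with deterministic or independently noisy payoffs, the possible limits of play are exactly the antagonistic dependency equilibria. Averaging accounts for the conditional expectations in this concept. Antagonism comes from the fact that a greedy player keeps an action until its lead is spent. In zero-sum games the same mechanism makes the pure security levels, rather than the value, the sharp bounds on what such learners can earn.

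Several questions remain open. We have not proved a converse to Theorem 3.3(a) for three or more players. The probabilities in Theorems 4.1(b) and 4.3 are positive, but we have not estimated them and they may be small. It would also be useful to know whether the noise from incomplete sampling, as used in [8], can restore convergence to mixed Nash equilibria.
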